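# How Many Bits Does Newton Nearest Neighbors Boosting Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Newton Nearest Neighbors, N³, was designed to boost the k-NN rule without numerical trouble, and one of its four losses allows exact rational arithmetic. We ask what precision is needed to reproduce the classifier that it defines, and answer in the worst case over samples.

For all four losses, with a large constant k and the greedy oracle, a single error of size ε can reverse a prediction within O(log 1/ε) iterations. The oracle's choices do not change and are never close to a tie. Under weak learning with steps of size at least γ, on inverse neighborhoods holding at least a fraction 1/M of the sample, the worst condition number is exp Θ(M/γ) for the logistic and Matsushita losses. This lower bound uses a prescribed oracle and a growing k. Finally, for the calibrated Hinge loss, computing the exact prediction is polynomial-time equivalent to PosSLP, already for k = 2.

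## 1. INTRODUCTION

A boosting algorithm can be numerically safe in two senses. The first is that rounding does not prevent it from decreasing the risk. The second is that rounding does not change the classifier it returns.

Algorithm N³ [1] was introduced because its predecessor [2] needs numerical tweaks. Its steps and weights are bounded, and Lemma 1 of [1] observes that the calibrated Hinge loss requires rational operations only. Nock and Williamson [3] later developed boosting in integer arithmetic and proved convergence with quantized weights. Safety in the first sense is easy to check for N³ (Section 4.1). To our knowledge, neither the second sense nor the complexity of the exact alternative has been studied.

One might expect good news, since N³ is coordinate descent on a smooth convex function. On such functions gradient descent is nonexpansive, so that its errors merely add up [4]. Stability in expectation has also been studied for uniformly random coordinates [5]. The closest negative result is that of Attia and Koren [6], who obtain exponential instability for Nesterov's momentum method on a purpose-built function. For AdaBoost, the stability upper bounds of Kutin and Niyogi [7] deteriorate at least exponentially with the number of rounds.

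We prove three results.

(i) Greedy N³ can amplify errors exponentially in the number T of iterations (Theorem 2). Thus coordinate descent on plain logistic regression, without momentum, can be exponentially unstable.

(ii) If the chosen inverse neighborhoods hold a fraction 1/M of the sample, the amplification is only exp O(√(MT)) for the logistic and Matsushita losses. This is attained by an oracle that meets the weak learning assumption (Theorems 1 and 3). With steps of size γ, boosting lasts O(M/γ²) iterations and loses Θ(M/γ) bits in the worst case.

(iii) Exact N³ with the calibrated Hinge loss is as hard as any polynomial-time computation with unit-cost rational arithmetic (Theorem 4).

The lower bounds use constructed samples and make no claim about typical image data.

Sections 2 and 3 give the setting and the losses. Section 4 presents the algorithm and the upper bound, Section 5 the lower bounds, and Section 6 the cost of exactness. Section 7 concludes.

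## 2. PROBLEM STATEMENT

N³ treats each class against the rest, so we consider m examples $(x_i,y_i)$ with $y_i\in\{-1,+1\}$. We write $j\to_k x$ when example j is among the k nearest neighbors of x. A training example is not counted as its own neighbor. The inverse neighborhood of j is $I_j=\{i: j\to_k x_i\}$, of size $n_j$. A leveraged k-NN rule predicts the sign of the *score*
$$h(x)=\sum_{j\to_k x}\beta_j. \tag{1}$$
We put $h_i=h(x_i)$ and call $y_ih_i$ the *margin* of example i. Changing β to $\tilde\beta$ changes every score by at most $\|\tilde\beta-\beta\|_1$.

## 3. CLASSIFICATION-CALIBRATED LOSSES

Each loss F of [1] has a transfer function f, and F′ is proportional to f − 1. We rescale the classifier H and the coefficients $\alpha_j$ of [1] by
$$h=2f'(0)H,\qquad \beta_j=2f'(0)\alpha_jy_j,\qquad u(h)=2f(H)-1.$$
Up to an affine change, the loss becomes $G(z)=\int_0^z(u-1)$.

| crit | loss | $u(h)$ | lower bound on $G(z)$ |
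|---|---|---|---|
| A, B | logistic, binary logistic | $\tanh h$ | $-\ln 2$ |
| C | Matsushita | $h/\sqrt{1+h^2}$ | $-1$ |
| D | calibrated Hinge | $h/(1+\lvert h\rvert)$ | $-\ln(1+\lvert z\rvert)$ |

**Table 1.** The four criteria after rescaling.

The following facts can be read from Table 1.

- The function u is odd and $C^1$, with $|u|<1$ and $h/(1+h)\le u(h)\le h$ for $h\ge0$.
- The slope $u'(h)$ is positive and decreases from 1 to 0 as $|h|$ grows.
- The function $\ln u'$ is 2-Lipschitz.

## 4. N³ WITH INEXACT STEPS

### 4.1. Algorithm

The step of N³ is the Newton step with the curvature replaced by its maximum $F''(0)$. In our units it reads as follows.

> **Algorithm 1.** Start from β = 0. For t = 1, …, T, an oracle picks an example j with $n_j>0$, and $\beta_j$ is increased by
> $$\Delta_j=\frac1{n_j}\sum_{i\in I_j}\bigl(y_i-u(h_i)\bigr). \tag{2}$$

We call $y_i-u(h_i)$ the *residual* of i, and write $\Delta^t$ for the step taken at iteration t. The *greedy* oracle maximizes $|\Delta_j|$. The experiments of [1] pick the largest leveraging update, which may also be read as maximizing $y_j\Delta_j$. In our constructions each picked example gets the sign of its step as label, so both readings agree.

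The step (2) is the mean of the weights $1-u(y_ih_i)$ on $I_j$, times the weighted edge. The weak learning assumption of [1] bounds both factors from below. We use it in the form
$$|\Delta^t|\ge\gamma\quad\text{for all } t. \tag{3}$$
Conversely, (3) forces a mean weight of at least γ and an edge of at least γ/2.

An *ε-run* follows the picks of an exact run. It evaluates (2) at its own scores and adds an error $e_t$, with $|e_t|\le\varepsilon$, to each step. Its quantities carry a tilde. The *condition number* of the exact run is
$$\mathrm{cond}=\limsup_{\varepsilon\to0}\ \sup_{\varepsilon\text{-runs}}\ \|\tilde\beta-\beta\|_1/\varepsilon ,$$
and $\log_2\mathrm{cond}$ is the number of bits lost.

Let $\Phi=\sum_iG(y_ih_i)$. Since $0\le G''\le1$, an exact step on j satisfies
$$\tfrac12n_j\Delta_j^2\le\Phi_{\rm before}-\Phi_{\rm after}\le n_j\Delta_j^2. \tag{4}$$
A step with error e still decreases Φ by at least $\frac12n_j(\Delta_j^2-e^2)$. Hence errors below γ/2 preserve the order of the guaranteed decrease of the risk.

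### 4.2. A key to the propagation of errors

An exact step is nonexpansive for a norm weighted by the current curvatures. That norm moves along the run, at a speed controlled by the Lipschitz constant of $\ln u'$. The latter device comes from the self-concordant analysis of logistic regression [8].

**Theorem 1.** *Consider an exact run of T iterations whose picks satisfy $n_j\ge m/M$. Let $S=\sum_t|\Delta^t|$ and*
$$K=\min\{2^T,\ T^2\sqrt M\,e^{S+1}\}.$$
*If $K\varepsilon\le1$, every ε-run satisfies $\|\tilde\beta-\beta\|_1\le K\varepsilon$.*

*For criteria A, B and C, we have $S\le\sqrt{2MT}$. Under (3) we also have $S\le2M/\gamma$ and $T\le 2M/\gamma^2$, so that $\ln K=O(M/\gamma)$. For D, these bounds hold with $M\ln(1+2T)$ in place of M.*

**Proof.** Let $v^t=\tilde h-h$ on the sample after iteration t, and let $\xi_t=\tilde\Delta^t-\Delta^t$. Define
$$c_i^t=\int_0^1u'(h_i^t+sv_i^t)\,ds\in(0,1],\qquad \|v\|_t^2=\sum_ic_i^tv_i^2.$$
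If j is picked at iteration t, then
$$\xi_t=e_t-a,\qquad\text{where } a=\frac1{n_j}\sum_{i\in I_j}c_i^{t-1}v_i^{t-1}. \tag{5}$$
Hence $|\xi_t|\le\varepsilon+\sum_{s<t}|\xi_s|$, which gives the bound $2^T\varepsilon$.

For the other bound, drop the superscript t − 1 and note that
$$\sum_{I_j}c_i(v_i-a)^2=\sum_{I_j}c_iv_i^2-2n_ja^2+a^2\sum_{I_j}c_i\le\sum_{I_j}c_iv_i^2.$$
Moreover $c_i^t\le c_i^{t-1}\exp(2|\Delta^t|+2|\xi_t|)$. Therefore
$$\|v^t\|_t\le e^{|\Delta^t|+|\xi_t|}\bigl(\|v^{t-1}\|_{t-1}+\varepsilon\sqrt m\bigr).$$
As long as $\sum_{s<t}|\xi_s|\le1$, this gives $\|v^{t-1}\|_{t-1}\le(t-1)\varepsilon\sqrt m\,e^{S+1}$. Cauchy–Schwarz in (5) then yields
$$|\xi_t|\le\varepsilon+\|v^{t-1}\|_{t-1}/\sqrt{n_j}\le t\sqrt M\,e^{S+1}\varepsilon.$$
These bounds sum to at most $T^2\sqrt M\,e^{S+1}\varepsilon$, which closes the induction when that quantity is at most 1.

Finally, (4) and Table 1 give $\sum_t(\Delta^t)^2\le2M$ for A, B and C. For D they give $2M\ln(1+2T)$, since $|h_i|\le2T$. The bounds on S and T follow from Cauchy–Schwarz and (3). ∎

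**Comments on Theorem 1.** Each $\Delta_j$ is 1-Lipschitz in β for the $\ell_1$ norm. If every greedy pick wins by more than 2Kε, the inexact run therefore makes the same picks on its own.

## 5. NUMERICAL PROPERTIES OF N³

### 5.1. Three tools

A *design* consists of labelled *rows*, of *prototypes*, and of a list of at most k prototypes for each row.

**Lemma 1.** *Every design is realized by a sample in a finite metric space, made of the rows, the prototypes and k + 1 dummies. The inverse neighborhood of a prototype is the set of rows that list it, and that of a row is empty. A query can be given any list. After multiplying m by 41, we can also ensure that $|\Delta_j|\le1/10$ for every dummy j, as long as no dummy has been picked.*

**Proof.** Complete every list to length k with dummies. Put distance 3 between dummies, 4 between a prototype and each of the first k dummies, 5 between a row or query and the members of its list, and 6 between all other pairs. This is a metric with the required neighborhoods.

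For the last claim, let $m_0$ be the present sample size, and take two k-sets of dummies that cover all dummies. For each, add $10m_0$ positive and $10m_0$ negative rows with that list. Their residuals cancel, so a dummy has $|\Delta_j|\le2m_0/(20m_0)$. ∎

Adding a large constant to all nonzero distances makes this space Euclidean, in high dimension, without changing the neighborhoods.

The second tool is an amplifier, in the spirit of Wilkinson's growth example for Gaussian elimination [9]. For $a\in J\subseteq\{1,2,3\}$, let the *elimination* $E_{a,J}$ subtract $v_a$ from the coordinates of $v\in\mathbb R^3$ indexed by J. We call a the *source*. A *cycle* is the composition
$$E_{3,\{1,3\}}\,E_{2,\{1,2\}}\,E_{1,\{1,2,3\}}\ v=(2v_1-v_2-v_3,\,0,\,0). \tag{6}$$
Relative errors are measured in the sup norm, against the norm of the input.

**Lemma 2.** *(a) Apply to v a sequence of updates*
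$$v_i\leftarrow v_i-\sum_{l\in J}\lambda_lv_l\qquad(i\in J), \tag{7}$$
*where the $\lambda_l\ge0$ have sum at most 1 and may vary between updates. Then $\|v\|_\infty$ never exceeds twice its initial value. If each update has $\sum_{l\ne a}\lambda_l\le\lambda_a/2000$, and the successive $\lambda_a$ add up to at least 8, the sequence performs $E_{a,J}$ with relative error at most 1/500.*

*(b) Suppose $|v_2|,|v_3|\le v_1/10$. A cycle whose eliminations have relative error at most 1/200 preserves this condition and multiplies $v_1$ by at least 1.7.*

**Proof.** (a) At all times $v_i=v_i^0-\sum_l\pi_lv_l^0$ for $i\in J$, where π starts at 0 and evolves by
$$\pi_l\leftarrow\Bigl(1-\sum_{l'}\lambda_{l'}\Bigr)\pi_l+\lambda_l.$$
Thus $\pi\ge0$ and $\sum_l\pi_l\le1$. Under the further hypotheses, at the end $1-\sum_l\pi_l\le e^{-8}<1/2000$ and $\sum_{l\ne a}\pi_l\le1/2000$. The relative error is at most 3/2000.

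(b) Eliminations have norm at most 2. The result is therefore within $(2.005^3-8)v_1<v_1/10$ of (6), whose first coordinate is at least $1.8v_1$. ∎

The third tool makes the greedy oracle execute a program. Driving a greedy rule by a clock is a familiar idea, used for instance for the simplex method [10].

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $J_1,\dots,J_P$ be sets of at most d "working" rows, where $d\ge1$ and each row lies in at most k sets, with $k\ge2$. Let $N\ge C_0d$ be a multiple of 120, and let $\theta_1^*,\dots,\theta_P^*$ be within $10^{-3}$ of ±1/4.*

*Then there is a sample of size O(NP + k) on which the greedy oracle picks prototypes 1, …, P, called gates, once each and in this order, within 3P iterations. Its other picks are clocks, whose steps are within 1/N of ±1/5. Every pick wins by at least 1/50. The step of gate t is*
$$\beta_t=\theta_t-\frac1N\sum_{i\in J_t}u(h_i),\qquad h_i=\sum_{s<t:\ i\in J_s}\beta_s, \tag{8}$$
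*where $\theta_t$ depends only on $\theta_1^*,\dots,\theta_t^*$, and $|\theta_t-\theta_t^*|\le1/N$. The picks and their gaps persist if an error of at most $10^{-3}$ is added to each gate's step.*

*For criterion D, clock steps are exactly ±1/5, and $\theta_t=\theta_t^*$ whenever $\theta_t^*$ is a multiple of 2/N.*

**Proof.** Take a sequence of clocks of alternating signs. Attach each gate in turn to the next clock whose sign is opposite to that of $\theta_t^*$. This uses at most 2P clocks.

A clock has 2N rows, in four quarters. One quarter is shared with the previous clock, one with the next clock, and one with its gate. These three have label sum zero, and a quarter stays unshared when its partner does not exist. The fourth quarter is private.

Gate t has N rows: the N/2 shared with its clock, the rows of $J_t$ (labelled +1), and private rows.

Private labels let us give a gate any even label sum of modulus at most N/4, and a clock any even label sum of modulus at most N/2. Once the previous clock has been picked, the step of a clock is its label mean minus $u(\text{previous step})/4$. We set it within 1/N of ±1/5. Once its clock has been picked, the step of a gate is (8), where $\theta_t$ is its label mean minus $u(\text{clock step})/2$. We set $\theta_t$ within 1/N of $\theta_t^*$. For D we have u(1/5) = 1/6 and 120 divides N, so the claimed exact values correspond to even label sums. Realize the design by Lemma 1.

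It remains to check the order of picks. Call a prototype *ready* if it has not been picked but the clock enabling it has. The first clock is ready at the start. Put $u_0=u(1/5)\in[1/6,1/5]$. With nominal steps ±1/4 and ±1/5, and without working rows, $\Delta_j$ times the sign of prototype j takes the following values.

| | before ready | ready | after being picked |
|---|---|---|---|
| gate | $\frac14-\frac{u_0}2$ | $\frac14$ | $\frac14-\frac12\bigl(u_0+u(\frac14)+u(\frac1{20})\bigr)$ |
| clock | $\frac15-\frac{u_0}4$ | $\frac15$ | between $\frac15-u_0$ and $\frac15-\frac{u_0}2+\frac14u(\frac1{20})$ |

All entries outside the middle column lie in [0, 1/6].

Suppose the order has been respected so far. Label means are within $10^{-3}+O(1/N)$ of nominal. Scores of non-working rows are within $2\cdot10^{-3}+O(d/N)$ of nominal. Working rows contribute O(d/N), whatever their scores. The table is thus accurate to 1/200 when $C_0$ is large.

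The oracle therefore takes the ready gate if there is one, and the ready clock otherwise. It wins by at least 1/30 − 1/100 > 1/50. ∎

From now on, fix an integer $Z\ge10$ such that
$$2u'(Z-9)\le u'(9)/2000. \tag{9}$$
A row with score near ±Z receives errors but hardly passes them on. A row with score near 0 does both.

### 5.2. Exponential growth under the greedy oracle

**Theorem 2.** *For each criterion there are constants k and $C_1$ such that, for every $\varepsilon\in(0,10^{-3}]$, the following holds for some sample, some query x and some T, with $m,T\le C_1\ln(1/\varepsilon)$. The exact greedy run, and the greedy run in which one specified step is increased by ε, make the same picks. Each pick wins by at least 1/50, and (3) holds with γ = 1/6. Yet*
$$h(x)<-1/6\qquad\text{and}\qquad\tilde h(x)>3/4.$$

**Proof.** A *cell* is a group of ν working rows that belong to the same sets $J_t$. For A, B and C take ν = 1. For D choose ν so that $\nu\,u(l/4)$ is an even integer for $l=0,\dots,4Z+1$. We apply Lemma 3 with d = 3ν and a large constant $N\ge4000Z\nu$.

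*The program.* It uses two operations.

- A *move* takes a cell from level 0 to level Z, or back. It consists of 4Z gates of nominal step ±1/4 that contain this cell only.
- A *transfer* on a set J of cells is an even number of gates that contain these cells, with nominal steps +1/4 and −1/4 alternately. This number is a constant, at least $8N/(\nu u'(9))$.

Three cells, numbered 1 to 3, are live at any time. Begin with two gates on cell 1, of nominal steps +1/4 and −1/4. The first one is the step to be perturbed. Raise cells 2 and 3 to level Z.

Then repeat the eliminations of (6). Before $E_{a,J}$, cell a is at level 0 and the other two are at level Z. Perform a transfer on J, replace cell a by a fresh cell, raise the fresh cell to level Z, and lower the next source to level 0. Each cell meets a bounded number of gates, so k can be a constant.

*The exact run.* Choose the $\theta_t^*$ one after another, so that each gate would put the moved cell, or the source, exactly at its nominal level. It then lands within 1/N of that level. The other cells of a transfer receive the same increments as the source, so they drift by at most 2/N. Each takes part in at most two transfers before it is moved. All cells thus stay within 5/N of nominal, and the $\theta_t^*$ are admissible. For D, they are multiples of 2/N and the run is exactly nominal.

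*The errors.* Let $v\in\mathbb R^3$ hold the differences $\tilde h-h$ on the live cells. After the first two gates, $\varepsilon/2\le v_1\le\varepsilon$ and $v_2=v_3=0$. By (8), every later gate acts as (7) with $\lambda_l=\nu c_l/N$, where $c_l$ is the slope of u between the two scores of cell l. No linearization is involved.

Consider a cycle that starts with $\|v\|_\infty<1$. A move multiplies one coordinate by a factor in [0.999, 1], so Lemma 2(a) gives $\|v\|_\infty<8$ throughout the cycle. In a transfer, the source therefore has $c_a\ge u'(9)$, and the other cells have $c_l\le u'(Z-9)$. By (9), the transfer performs $E_{a,J}$ with relative error at most 1/500.

Replacing the source sets its coordinate to the ideal value 0. The moves add a relative error of at most 1/500. By Lemma 2(b), the cycle multiplies $v_1$ by at least 1.7.

Stop after the first cycle that ends with $v_1\ge1$, which takes $O(\ln(1/\varepsilon))$ cycles. Let the query list the gates containing the final cell 1, together with one negative clock. Then $|h(x)+1/5|\le2/N$ and $\tilde h(x)\ge h(x)+1$. ∎

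The error need not be chosen by an adversary.

**Corollary 1.** *For criterion D, a constant k and every $p\ge2$, there are a sample of size O(p) and a query on which two greedy runs predict opposite classes after O(p) iterations: the exact run, and the run whose steps are rounded to the nearest multiple of $10^{-p}$.*

**Proof.** Prefix the program with p gates of nominal step 1/4, each sharing a new cell with the following gate. Set the $\theta_t$ so that the run is exactly nominal, and then shift the very first one by ±2/N.

Along this chain, the deviation from 1/4 is multiplied at each gate by $-\nu c/N$, with $c\in[1/2,1]$. For one sign of the shift, it reaches the first gate of the original program as some $\varepsilon\in(0,10^{-3}]$ with $\ln(1/\varepsilon)=O(p)$. Use the number of cycles that Theorem 2 prescribes for this ε. The exact run now behaves as the perturbed run of that theorem, and predicts +1.

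In the rounded run, deviations are multiples of $10^{-p}$, because 1/4 and 1/5 are. Rounding at most doubles a deviation, so they shrink by a factor of at least 10 per gate and vanish at the end of the chain. The rest of that run is nominal and predicts −1. ∎

**Comments on Theorem 2.** The error can also come from the data. Replace each row by q copies, and flip one negative private label of the first gate. This adds ε = 2/(Nq) to its step. One label out of m thus reverses a prediction after O(log m) iterations, with unchanged picks. For gradient descent on a smooth convex Lipschitz loss, one example moves the parameters by O(T/m) [4].

### 5.3. The sharp order under weak learning

**Theorem 3.** *For each criterion there are $c,\gamma_0,M_0>0$ with the following property. For all $M\ge M_0$ and $0<\gamma\le\gamma_0$, there are a sample, a value of k and a sequence of $T\le M/\gamma^2$ picks, all with $n_j\ge m/M$ and $\gamma\le|\Delta^t|\le2\gamma$, such that*
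$$\ln\mathrm{cond}\ \ge\ cM/\gamma\ \ge\ c\sqrt{MT}.$$
*For A, B and C, both bounds of Theorem 1 on S are thus sharp for $\ln\mathrm{cond}$, up to constant factors.*

Rows must now be reused, and by (4) only a limited amount of risk can be spent. We therefore move rows slowly, against a reservoir that stores the risk they release and gives it back later.

**Proof.** Each iteration uses a new prototype, so a step is specified by a set of rows. Lemma 1 realizes these sets with k = T, and its additional rows are not needed.

Let $n=\lceil M/\gamma^2\rceil$. There are three *registers*. Each has four blocks of n rows, indexed by their label y = ± and by a sign s = ±. There are also two *reservoirs* of $\lfloor M/4\rfloor n$ rows, one positive and one negative, and *fresh* rows that are used only once.

Derivatives are taken with respect to ε at 0. After the start described below, we maintain two invariants.

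1. In register l, all rows of blocks (y, +) and (y, −) have the same exact score, with margin in [−1, Z + 1]. The score on block (y, s) has derivative $s\,v_l$.
2. In each reservoir, scores have derivative 0, lie in [−1, 1], and differ by at most 2γ.

Adding one row to a set of at least 2n rows changes its mean residual by at most $2/n\le\gamma$.

*Moves.* To move the two positive blocks of a register, take a step on these blocks together with the first q rows of the negative reservoir. For q = 0, the step is at least $1-u(Z+1)\ge2\gamma$. For q = bn, where $b=\lceil5/(1-u(1))\rceil$, it is at most $-1/(b+2)\le-2\gamma$. However the reservoir is ordered, some $q\le bn$ therefore gives a step in [γ, 2γ], and another gives a step in [−2γ, −γ].

Order the reservoir by increasing score for a positive step, and by decreasing score for a negative step. Its scores then still differ by at most 2γ. The step has derivative 0, since the contributions of s = + and s = − cancel.

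Negative blocks are moved in the same way with the positive reservoir. In O(1/γ) steps we can thus bring the margins of a register within 2γ of 0 or of Z, without changing v.

*Transfers.* To perform $E_{a,J}$, bring register a near margin 0 and the others near margin Z. Then execute $\lceil32/u'(1)\rceil$ *rounds*. A round is one step on the blocks with s = + of the registers in J, together with q fresh rows, followed by the same step for s = − with q other fresh rows carrying the same labels.

The positive and negative blocks of a register have equal margins up to O(γ), so the residuals of the blocks sum to O(γn). Fresh rows have residual ±1. Some $q=O(\gamma n)\le n$ of them, with a suitable label, make the step fall in [γ, 2γ]. For small γ, margins stay within 1 of their targets during all the rounds.

A round acts on v as (7), with
$$\lambda_l=\frac{n\bigl(u'(h_{l,+})+u'(h_{l,-})\bigr)}{2n|J|+q},$$
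where $h_{l,\pm}$ are the scores of the two labels in register l. Here $\lambda_a\ge u'(1)/4$, and (9) gives $\sum_{l\ne a}\lambda_l\le\lambda_a/2000$. Lemma 2(a) applies.

*The run.* Start with one round on register 1, with errors +ε and −ε in its two steps. This sets v = (1, 0, 0). Then perform $R=\lfloor c_1M/\gamma\rfloor$ cycles, for a small constant $c_1$. By Lemma 2(b), $\mathrm{cond}\ge1.7^R$.

The run has O(R/γ) steps, of which O(R) belong to transfers, and it uses O(Rγn) fresh rows. For small $c_1$ and large $M_0$, we get $T\le M/\gamma^2$ and
$$m\le12n+Mn/2+O(c_1Mn)+2T+1\le Mn.$$
Every step involves at least n rows, as required.

*The reservoirs last.* It remains to show, step by step, that reservoir scores stay in [−1, 1]. Let $\Phi^+$ be the part of Φ due to the positive blocks and the negative reservoir. It starts at 0. By (4), a move step changes it by $O(n\gamma^2)$. Since G is 2-Lipschitz, a transfer step changes it by O(nγ). Hence $|\Phi^+|=O(c_1Mn)$ at all times.

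The blocks contribute O(n), so the mean of G over the reservoir is $O(c_1+1/M)$. If one reservoir score left [−1, 1], all of them would have the same sign and modulus at least 1/2. That mean would then have modulus at least $|G(1/2)|$, which is impossible for small $c_1$ and large $M_0$. The other reservoir is treated in the same way. ∎

## 6. THE COST OF EXACT EVALUATION

For criterion D, rounding can be avoided altogether, but the fractions quickly become large. Take two positive examples and k = 1. An update maps $s=1+h_i$ to $s+1/s$, so a reduced fraction p/q becomes the reduced fraction $(p^2+q^2)/(pq)$. After T iterations, some numerator has $2^{\Omega(T)}$ bits. We now ask whether a better representation can help.

In PosSLP, one is given a straight-line program that builds an integer from 1 using +, − and ×, and must decide whether this integer is positive. Allender et al. [11] prove that polynomial time with a PosSLP oracle is exactly the class of Boolean problems decidable in polynomial time with unit-cost rational operations and comparisons. This class contains the sum-of-square-roots problem. We know of no polynomial-time algorithm for PosSLP.

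**Theorem 4.** *Consider the following problem. Given labels, integer distances on the sample and a query x, an integer k, and T in unary, decide whether h(x) > 0 after T exact greedy iterations with criterion D, ties being broken by index.*

*This problem is solvable in polynomial time with a PosSLP oracle. Conversely, PosSLP reduces to it in polynomial time, even for k = 2 and under the promise $|h(x)|\ge1/20$.*

The proof extracts multiplication from curvature at a doubly exponentially small scale, a device also used in [12].

**Proof.** For the first claim, store numerators and denominators as straight-line programs, and use PosSLP for all comparisons and absolute values.

For the second, take a program with ℓ instructions and output U. Replacing U by 2U − 1, we may assume U ≠ 0.

*Wires.* In Lemma 3, a *wire* from gate a to a later gate t is a set of 10 working rows lying only in $J_a$ and $J_t$. Thus k = 2 suffices. The wire has score 0 when a is picked, and score $\beta_a$ when t is picked.

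Give gate t a sign $\sigma_t$, and put $\theta_t=\sigma_t/4+(2/N)\sum_a\sigma_a$, where the sum runs over incoming wires. Write
$$\beta_t=\sigma_t\bigl(\tfrac14+\tfrac54z_t\bigr),\qquad g(z)=\frac z{1+z},\qquad\omega=\frac{32}{5N}.$$
Since $u(\beta_a)=\sigma_a\bigl(\frac15+\frac45g(z_a)\bigr)$, formula (8) becomes
$$z_t=-\omega\,\sigma_t\sum_a\sigma_a\,g(z_a).$$

A *node* is a pair of gates with opposite signs and the same value z. By choosing which gate of an earlier node feeds which gate of a new one, we can create any node
$$z=\omega\sum_a\pm g(z_a) \tag{10}$$
with at most four terms and arbitrary signs. A node with no input and $\theta=\pm(1/4+2/N)$ has value ω/4. We shall use $O(\ell^2)$ nodes, so d and N are polynomial in ℓ. We take N large enough that ω ≤ 1/8.

*Products.* From $z_a$ and $z_b$, create the four nodes ±s and ±s′, where $s=\omega(g(z_a)+g(z_b))$ and $s'=\omega(g(z_a)-g(z_b))$. Then create
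$$z_a*z_b=\omega\bigl(g(s')+g(-s')-g(s)-g(-s)\bigr)=\frac{2\omega s^2}{1-s^2}-\frac{2\omega s'^2}{1-s'^2}.$$
For $0<z\le1/2$ we have $0<z*z\le z^2$. Squaring ω/4 in this way ℓ + 2 times gives a node of value ζ/2, with
$$0<\zeta<\omega^{2^{\ell+2}}. \tag{11}$$

*Simulation.* All later nodes are computed from this one. Regard them as functions of a complex variable ζ with $|\zeta|\le1$. Since $|g(z)|\le1$ for $|z|\le1/2$, (10) shows that they are holomorphic and bounded by 1/2.

Say that a node *encodes* the integer V at scale (κ, r) if it equals $\kappa V\zeta^r+O(\zeta^{r+1})$. The node ζ/2 encodes 1 at scale (1/2, 1). We keep all integers computed so far, including 1, encoded at a common scale.

- For an addition or a subtraction, use (10) with two terms, and copy the other nodes by (10) with one term. The scale becomes (ωκ, r).
- For a multiplication, use ∗, and multiply the other nodes by the one that encodes 1. The scale becomes $(8\omega^3\kappa^2,2r)$.

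In both cases the new value of $\omega^3\kappa$ is at least the square of the old one. The final scale therefore satisfies $\kappa\ge\omega^{2^{\ell+2}}$.

By Cauchy's estimates, all Taylor coefficients of the output node have modulus at most 1/2. At the actual value (11) of ζ, this gives
$$|z_{\rm out}-\kappa U\zeta^r|\le\zeta^{r+1}<\kappa\zeta^r.$$
Hence $z_{\rm out}$ is nonzero and has the sign of U.

*Reading the sign.* Let the positive gate of the output node be the last gate. Its clock is negative, and has an unused quarter, meant for a next clock. Attach to this quarter a rival gate with no wires and θ = 1/4. The rival stays at value 1/6 until that clock is picked, so the earlier picks are unchanged.

The two gates then become ready together, with values $\frac14+\frac54z_{\rm out}$ and $\frac14$. Run one more iteration, and let the query list the output gate and its clock. If U > 0, the output gate is picked and h(x) > 1/20. Otherwise the rival is picked and h(x) = −1/5. ∎

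**Comments on Theorem 4.** This difficulty differs from that of Section 5. For k = 2, let $\rho=\tilde\beta-\beta$, and let j′(i) be the other neighbor of $i\in I_j$. By (5), a step replaces $\rho_j$ by
$$e_t+\frac1{n_j}\sum_{i\in I_j}\bigl((1-c_i)\rho_j-c_i\rho_{j'(i)}\bigr).$$
Thus $\|\rho\|_\infty\le T\varepsilon$ along fixed picks. In Theorem 4 the updates are stable and the comparisons are hard, whereas in Theorem 2 the comparisons are easy and the updates are unstable.

## 7. CONCLUSION

The decrease of the risk under N³ tolerates coarse rounding, but in the worst case the classifier does not. For the logistic and Matsushita losses, weak learning with steps γ on neighborhoods of relative size 1/M loses Θ(M/γ) bits. With the greedy oracle and constant k, all four losses can lose a number of bits proportional to the number of iterations. The calibrated Hinge loss offers exactness, at the complexity of PosSLP.

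Our constants are large, and we have not optimized them. We leave open the smallest k that allows exponential growth, the logarithmic gap between Theorems 1 and 3 for criterion D, and whether the greedy oracle attains Theorem 3.
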